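# A Law of the Iterated Logarithm for Covert Best Arm Identification

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how much confidence about the best arm an agent can reach along a single run while the relative entropy seen by an adversary stays below η at all times. We use the Gaussian model of Chang and Bloch, in which every effective arm shifts the adversary's observation. At each step, the noises of the two parties coincide with probability ρ and are otherwise independent. The Chang–Bloch exponent $\sqrt{2\eta}\,\xi^*$ compares $\log(1/\delta)$ with the square root of the expected stopping time. For control policies that do not depend on δ, we show that the optimal almost sure upper limit of $\log(1/\delta)/\sqrt{2\tau\log\log\tau}$ is $C_\rho\xi^*$, for every η > 0. The constant $C_\rho$ is explicit: it is 1 for independent noises and $1+1/\sqrt2$ for identical noises. The converse needs no convergence assumption. The same constant governs the expected stopping time when the agent may choose which of $M$ bandits to solve: the optimal exponent is asymptotic to $C_\rho\xi^*\sqrt{2\log M}$ as $M\to\infty$.**

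## I. Introduction

In covert best arm identification, an agent (Alice) samples a bandit while an adversary (Willie) tries to notice that she is active. Chang and Bloch [1] introduced the problem and obtained a square-root law for the confidence level, with a converse for almost surely convergent policies. Their later work [2] replaces the expected stopping time by a quantile. Like the square-root laws for communication [3], [4] and control [5], these results describe average or typical behavior. The covertness constraint of [1], however, is imposed at every time along a run, which raises the question of how far the run itself can exceed the law.

Randomness is known to help in hiding a signal. A transmitter that secretly selects one of $M$ slots gains a factor of order $\sqrt{\log M}$ [6], and the constant was located within a factor $\sqrt2$ in [7]. The detection boundary of sparse Gaussian mixtures was found in [8], [9] and extended to unequal variances in [10]. Absolute continuity of an infinite noise sequence under random translations is studied in [11], [12]. In these works the signal is independent of the observer's noise. In [13], a transmitter exploits knowledge of the current or future channel state. Our agent sees only her own past rewards.

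We determine the almost sure envelope of covert identification, including its constant. The answer depends on the joint law of the two rewards, which [1] leaves unspecified. The null arm says nothing about the best arm, but it can reveal whether Willie's noise has masked the pulls made so far. Alice exploits this by starting rare bursts and abandoning those that are not being masked, and we prove that no adaptive policy does better. The rare bursts follow the idea of [6], [7], and the function $G$ below is the detection boundary of [10]. To our knowledge, the iterated logarithm law, the gain from abandoning bursts, and the matching converse are new.

## II. Notation

Logarithms are natural, $[i;j]=\{i,\dots,j\}$, and $|x|^+=\max(0,x)$. There are $K\geqslant2$ effective arms and a null arm $0$. A bandit $\nu$ has $\nu_a=\mathcal N(\mu_a,1)$ and $\mu_0=0$. The set $\mathcal E$ consists of the bandits with a unique best effective arm $i^*(\nu)$, and $\mathcal E_{\rm Alt}(\nu)\subset\mathcal E$ consists of those whose best arm differs from $i^*(\nu)$. The vector $T(t)$ counts the pulls of the effective arms up to time $t$. The empirical bandit is $\hat\nu(t)$, with mean zero for unpulled arms. Under any policy, the successive rewards of the arms can be realized as independent i.i.d. sequences.

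For $w\in[0,\infty)^K$, with $0/0=0$, let
$$
I(w,\nu)=\max_{a\in[1;K]}\ \min_{b\in[1;K]\setminus\{a\}}\frac{w_aw_b}{2(w_a+w_b)}\big(|\mu_a-\mu_b|^+\big)^2 .
$$
This function is continuous, and it is nondecreasing and homogeneous in $w$. For $\nu\in\mathcal E$ it equals $\inf_{\nu'\in\mathcal E_{\rm Alt}(\nu)}\sum_aw_aD(\nu_a\|\nu'_a)$ [14], and is therefore concave in $w$.

We use two standard facts about the divergence from a product measure.

- **(D1)** The divergences of disjoint groups of coordinates sum to at most the total divergence.
- **(D2)** The total divergence is at most the sum of the expected divergences of consecutive blocks, each conditioned on the entire past of the system. This follows from the chain rule and convexity.

In statements about $k\to\infty$ and $n\geqslant2^k$, a quantity is *negligible* if it is $O(n^{-b})$ for some $b>0$. It then decays faster than every power of $k$.

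## III. Problem Formulation

At time $t$, Alice selects $A_t\in[0;K]$ using her past rewards and private randomness. Alice and Willie respectively observe
$$
X_t=\mu_{A_t}+V_t,\qquad Z_t=m_{A_t}+W_t .
$$
The pairs $(V_t,W_t)$ are i.i.d., and $V_t$ is standard normal. With probability $\rho\in[0,1]$ we have $W_t=V_t$, and otherwise $W_t$ is a fresh standard normal variable. Alice is not told which case occurs. Thus $\rho=0$ gives independent noises and $\rho=1$ gives a common noise. For every $\rho$, the marginals $\nu_a$ and $q_a=\mathcal N(m_a,1)$ are those of [1].

Alice knows $q$ and $\rho$. We assume throughout that $m_0=0$ and $m_a\neq0$ for $a\neq0$.

Norms and inner products of functions are taken in $L^2(q_0)$. Let $s_w=\sum_{a=1}^Kw_a(q_a/q_0-1)$. For a distribution $\bar P$ on the effective arms, $\|s_{\bar P}\|^2$ is the chi-square distance of $\sum_a\bar P(a)q_a$ from $q_0$. It is bounded away from zero, because $\langle s_{\bar P},z^2-1\rangle=\sum_a\bar P(a)m_a^2$. Set
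$$
\xi(\bar P,\nu)=\frac{I(\bar P,\nu)}{\|s_{\bar P}\|},\qquad \xi^*(\nu)=\max_{\bar P}\xi(\bar P,\nu).
$$
The exponent in [1] is $\sqrt{2\eta}\,\xi^*(\nu)$. For $\nu\in\mathcal E$, any maximizer $\bar P^*$ has positive entries.

We index confidence levels by $\delta=e^{-\ell}$ with $\ell\in\mathbb N$.

**Definition 1 (Anytime policy).** *An anytime policy consists of one control policy and, for each $\ell$, a stopping time $\tau_\ell$ and a decision $\psi_\ell$ such that*
$$
\mathbb P_\nu\big(\tau_\ell<\infty,\ \psi_\ell\neq i^*(\nu)\big)\leqslant e^{-\ell}\quad\text{for all }\nu\in\mathcal E. \tag{1}
$$
*It is η-covert if $\sup_nD(P_{Z^n}\|q_0^{\otimes n})<\eta$ for all $\nu\in\mathcal E$. Its pathwise exponent is*
$$
\Gamma=\limsup_{\ell\to\infty}\frac{\ell}{\sqrt{2\tau_\ell\log\log\tau_\ell}},
$$
*where the ratio is zero if $\tau_\ell=\infty$.*

Let $\sigma=\sqrt{1-\rho^2}$ and
$$
G(x)=\begin{cases}(1-\sigma\sqrt x)^2,&0\leqslant x\leqslant\sigma^2/4,\\ (1+\rho^2)(\tfrac12-x),&\sigma^2/4\leqslant x\leqslant\tfrac12 .\end{cases}
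$$
The function $G$ is convex and decreases from 1 to 0. The function $g=\sqrt{-G'}$ is continuous on $(0,\frac12]$, nonincreasing, and at least 1. Define
$$
C_\rho(x)=\Big(\int_x^{1/2}(\rho+g(s))^2\,ds\Big)^{1/2},\qquad C_\rho=C_\rho(0).
$$
Appendix A shows that
$$
C_\rho^2=1+\frac{\rho^2}{2}+\frac\rho2\left(\sqrt{1+\rho^2}+\frac{\arccos(\rho^2)}{\sqrt{1-\rho^2}}\right), \tag{2}
$$
read as a limit at $\rho=1$. In particular, $C_0=1$, $C_1=1+1/\sqrt2$, and $C_\rho>1$ for all $\rho>0$.

**Theorem 2.** *For all $\eta,\epsilon>0$, there is an η-covert anytime policy such that, for every $\nu\in\mathcal E$, almost surely,*
$$
\Gamma\geqslant(1-\epsilon)\,C_\rho\,\xi^*(\nu)\qquad\text{and}\qquad\tau_\ell=O(\ell^2\log^2\ell).
$$
*The policy remains η-covert if Alice stops pulling at any one of the times $\tau_\ell$.*

**Theorem 3.** *For every $\eta<\infty$, every η-covert anytime policy and every $\nu\in\mathcal E$, almost surely,*
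$$
\Gamma\leqslant C_\rho\,\xi^*(\nu).
$$

The same constant appears in the expected-time criterion of [1] when Alice has a choice of tasks. Suppose that she faces $M$ bandits with the same $q$ and $\rho$, whose noises are independent across bandits. At each time she chooses an action in every bandit, using all her past rewards. The control policy may now depend on $\ell$. For every tuple of bandits in $\mathcal E^M$, we require that each bandit's stopping time and decision satisfy (1), and that the joint divergence of Willie's $M$ streams stays below η at all times.

Let $\tau$ be the time at which $\lceil M^x\rceil$ bandits have stopped. Let $\gamma_M^*(x)$ be the supremum over such policies of $\liminf_\ell\ell/\sqrt{\mathbb E[\tau]}$, evaluated when all the bandits equal $\nu$. As in [1], the supremum is taken separately for each $\nu$.

**Theorem 4.** *For fixed $\eta>0$, $\nu\in\mathcal E$ and $0\leqslant x<\frac12$,*
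$$
\lim_{M\to\infty}\frac{\gamma_M^*(x)}{\sqrt{2\log M}}=C_\rho(x)\,\xi^*(\nu).
$$

For independent noises, Theorems 2 and 3 amount to replacing η by $\log\log\tau$ in the exponent of [1]. To see why correlation helps, divide time into geometrically growing epochs. An event of probability $1/k$ in epoch $k$ can occur infinitely often. Alice starts a burst with probability about $k^{-1/2}$, which is the most that Willie's long-run averages allow. She spends the remaining factor $k^{-1/2}$ on requiring the noise to drift against her pulls. While a factor $k^{-x}$ remains unspent, the normalized squared size of her trace in Willie's observations can be at most $G(x)$. The optimal burst follows this boundary.

The gain in Theorem 2 occurs at rare, random confidence levels, so it does not conflict with a square-root law for $\mathbb E[\tau_\ell]$. The gain in Theorem 4 holds at every sufficiently small δ.

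## IV. Proof of Theorem 2

Both directions use the following identities, which are proved in Appendix A.

**Lemma 5.** *(a) For $x\in[0,\frac12]$, there is $\zeta\in[0,\sqrt x]$ with $(\sqrt{G(x)}+\sigma\zeta)^2=1-2(x-\zeta^2)$.*

*(b) For $x\in(0,\frac12]$, there is $\theta\in(0,1]$ with $1-x-\frac{\theta G(x)}{1+\theta\rho^2}=\frac1{1+\theta}$.*

We first describe a burst. Fix $x\in[0,\frac12)$ and $0<c<C_\rho(x)$. For a partition $\frac12>x_0>\dots>x_J>x$, put
$$
u_j=\sqrt{x_{j-1}-x_j},\quad y_j=\sqrt{G(x_j)-G(x_{j-1})},\quad h_j=y_j+\rho u_j,\quad h=\Big(\sum_jh_j^2\Big)^{1/2}.
$$
The triangle inequality in $L^2$ gives $h_j^2\geqslant\int_{x_j}^{x_{j-1}}(\rho+g)^2$. By choosing $x_0,x_J$ first and then refining the partition, we can ensure that
$$
h>c\qquad\text{and}\qquad 2h_j^2<G(x_0)\quad\text{for all }j. \tag{3}
$$

> **Algorithm 1: Masked burst**
>
> **Input:** $k$, a length $n\geqslant2^k$, and a distribution $\bar P$.
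>
> **Initialization:** $f:=s_{\bar P}/\|s_{\bar P}\|$, $\ p:=k^{x_0-1}$, $\ d_j:=\lfloor nh_j^2/h^2\rfloor$, $\ \alpha_j:=h_j\sqrt{2\log k/d_j}\,/\|s_{\bar P}\|$.
>
> 1. With probability $1-p$, go to step 3.
> 2. For $j=1,\dots,J$, play a stage of $d_j$ steps.
>    - At each step, independently pull arm $a\neq0$ with probability $\alpha_j\bar P(a)$, and the null arm otherwise.
>    - The stage *passes* if $\sum_tf(X_t)1(A_t=0)\leqslant-u_j\sqrt{2d_j\log k}$, where the sum is over the stage. If it fails, go to step 3.
> 3. Pull the null arm for the rest of the $n$ steps.

The burst uses only null-arm rewards, so the law of the actions and of Willie's observations does not depend on $\nu$. The next lemma is proved in Appendix B.

**Lemma 6.** *There is $\kappa>0$ such that the following holds for all large $k$, all $n\geqslant2^k$ and all $\bar P$ with entries at least $1/k$. Algorithm 1 has $D(P_{Z^n}\|q_0^{\otimes n})\leqslant k^{-1-\kappa}$. With probability at least $k^{x-1+\kappa}$ it succeeds, meaning that*
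$$
T_a(n)\geqslant c\,\bar P(a)\sqrt{2n\log k}\,/\|s_{\bar P}\|\quad\text{for all }a\in[1;K].
$$

To define the anytime policy, take $x=0$, an integer $R\geqslant4$, and a large $k_1$. Epoch $k$ is the interval $(R^{k-1},R^k]$. Alice is idle before epoch $k_1$, and each epoch $k\geqslant k_1$ has two parts.

- In each of the first $R^{k-1}$ steps, she pulls a uniformly random effective arm with probability $1/(k\sqrt{R^{k-1}})$.
- In the remaining $(1-2/R)R^k$ steps, she runs Algorithm 1. Its input $\bar P_k$ maximizes $\xi(\cdot,\hat\nu)$, for the current estimate, over distributions whose entries are positive multiples of $1/k$.

The stopping time $\tau_\ell$ is the first time $t=R^k$ at which
$$
I(T(t),\hat\nu(t))\geqslant\ell+\log(4Kt^4), \tag{4}
$$
and $\psi_\ell$ is the empirical best arm. This is the generalized likelihood ratio rule of [14], with a convenient threshold.

### A. Confidence Analysis

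Let $\hat\mu_{a,i}$ be the average of the first $i$ rewards of arm $a$. An error implies that, for some $a\neq i^*$ and $i,j\geqslant1$,
$$
\frac{ij}{2(i+j)}\big(|\hat\mu_{a,i}-\hat\mu_{i^*,j}|^+\big)^2\geqslant\ell+\log(4Ki^2j^2).
$$
By the Gaussian tail bound, this has probability at most $e^{-\ell}/(4Ki^2j^2)$. Summing over $a,i,j$ proves (1). The argument applies to every control policy and every set of times at which (4) is checked.

### B. Divergence Analysis

Let $\bar U$ be uniform on $[1;K]$. Pulling from $\bar U$ with probability $\alpha$ costs divergence at most $\alpha^2\|s_{\bar U}\|^2$, by the chi-square bound. By (D2) and Lemma 6,
$$
\sup_nD(P_{Z^n}\|q_0^{\otimes n})\leqslant\sum_{k\geqslant k_1}\big(\|s_{\bar U}\|^2k^{-2}+k^{-1-\kappa}\big).
$$
This is less than η when $k_1$ is large. If Alice halts at the end of an epoch, all later conditional divergences vanish, so the bound still holds.

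### C. Characterization of Exponent

By Chebyshev's inequality and the Borel–Cantelli lemma, almost surely every arm receives at least $\sqrt{R^{k-1}}/(2Kk)$ pulls in every late epoch. Hence $\hat\nu(t)\to\nu$, and the left side of (4) is $\Omega(\sqrt t/\log t)$ at $t=R^k$. This gives $\tau_\ell=O(\ell^2\log^2\ell)$. Uniform continuity of $\xi$ on compact sets also gives $\xi(\bar P_k,\hat\nu(R^k))\to\xi^*(\nu)$.

Given the past, burst $k$ succeeds with probability at least $1/k$. By the conditional Borel–Cantelli lemma, infinitely many bursts succeed. At the end $t=R^k$ of each such epoch,
$$
I(T(t),\hat\nu(t))\geqslant(1-o(1))\,c\,\xi^*(\nu)\sqrt{2(1-2/R)\,t\log\log t}.
$$
The largest integer $\ell$ satisfying (4) has $\tau_\ell\leqslant t$. Therefore $\Gamma\geqslant c\sqrt{1-2/R}\,\xi^*(\nu)$. Taking $c$ close to $C_\rho$ and $R$ large completes the proof. ∎

## V. Proof of Theorem 3

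Fix $\nu\in\mathcal E$ and write $\xi^*=\xi^*(\nu)$. We first measure Alice's progress by a weighted count of her pulls.

**Lemma 7.** *For each $\epsilon\in(0,1)$, there is a function $f$ with mean zero and variance one under $q_0$, all moments finite under every $q_a$, and $\bar f_a:=\mathbb E_{q_a}f>0$ for $a\neq0$, with the following property. Let $H_n=\sum_{t\leqslant n}\bar f_{A_t}$. Uniformly over policies satisfying (1),*
$$
\mathbb P_\nu\big(\tau_\ell<\infty,\ H_{\tau_\ell}\leqslant(1-\epsilon)\ell/\xi^*\big)\leqslant e^{-\Omega(\ell)}.
$$

*Proof.* The convex set $\{s_w:I(w,\nu)\geqslant1\}$ has minimum norm $1/\xi^*$, attained in the direction $f^*=s_{\bar P^*}/\|s_{\bar P^*}\|$. The projection inequality, homogeneity and continuity give $\langle f^*,s_w\rangle\geqslant I(w,\nu)/\xi^*$ for all $w\geqslant0$. In particular, $\mathbb E_{q_a}f^*\geqslant0$.

Let $f$ be $f^*+\frac\epsilon2(z^2-1)$ divided by its norm, which is at most $1+\epsilon$. Then $\bar f_a>0$ for $a\neq0$, and $I(w,\nu)\leqslant(1+\epsilon)\xi^*\sum_a\bar f_aw_a$. Thus $I(\cdot,\nu)<1$ on the compact set $\{w\geqslant0:\sum_a\bar f_aw_a\leqslant(1-\epsilon)/\xi^*\}$. We can cover this set by finitely many boxes $\prod_a[0,w'_a)$, each with an alternative $\nu'\in\mathcal E_{\rm Alt}(\nu)$ such that $\sum_aw'_aD(\nu_a\|\nu'_a)=1-2b$ for some $b>0$.

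Fix one box and consider the event that $\tau_\ell<\infty$ and $T(\tau_\ell)/\ell$ lies in it. The log-likelihood ratio of $\nu$ against $\nu'$ is then at most $(1-2b)\ell$ plus the maxima of $K$ centered Gaussian random walks of length $O(\ell)$. By the maximal inequality, it exceeds $(1-b)\ell$ with probability at most $e^{-\Omega(\ell)}$. By change of measure and (1) under $\nu'$, the probability of stopping with a log-likelihood ratio at most $(1-b)\ell$ and answering $i^*(\nu)$ is at most $e^{-b\ell}$. Any other answer has probability at most $e^{-\ell}$. ∎

The main step is a bound for a single block.

**Lemma 8.** *Fix $f$ as in Lemma 7, $x\in[0,\frac12)$ and $c>C_\rho(x)$. There is $\kappa>0$ such that, as $k\to\infty$,*
$$
\mathbb P\big(H_n\geqslant c\sqrt{2n\log k}\big)=O\Big(k^x\Big(\frac{D}{\log k}+k^{-1-\kappa}\Big)\Big), \tag{5}
$$
*uniformly over $n\geqslant2^k$ and all control policies with $D:=D(P_{Z^n}\|q_0^{\otimes n})\leqslant\eta$.*

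Its proof uses a deterministic inequality, which is proved in Appendix C.

**Lemma 9.** *Let $c'>C_\rho(x)$ and let $J$ be large enough. For $h\in[0,5]^J$ and $v\in\mathbb R^J$, set*
$$
x_j=x+\sum_{i>j}v_i^2,\qquad y_j=|h_j+\rho v_j|^+\,1(h_j>0).
$$
*Suppose that every $j$ with $h_j>0$ satisfies $x_j\leqslant\frac12$ and $\sum_{i\leqslant j}y_i^2\leqslant G(x_j)$. Then $\sum_jh_j<c'\sqrt J$.*

*Proof of Lemma 8.* Call an event *rare* if its probability obeys the bound in (5) for some $\kappa>0$. Fix $c'\in(C_\rho(x),c)$ and $J$ as in Lemma 9. Append fewer than $J$ idle steps, which leaves $D$ unchanged, so that the block splits into $J$ stages of equal length $d$.

Let $\mathbf h_j,\mathbf v_j,\mathbf w_j,\mathbf z_j$ be the sums over stage $j$ of $\bar f_{A_t},f(V_t),f(W_t),f(Z_t)$, respectively, each divided by $\sqrt{2d\log k}$. It suffices to prove that $\{\sum_j\mathbf h_j\geqslant c'\sqrt J\}$ is rare.

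*Step 1: approximations.* Every effective arm strictly increases the probability that $|Z_t|>1$. Pinsker's inequality and (D1) therefore give
$$
\sum_t\mathbb P(A_t\neq0)^2=O(D). \tag{6}
$$
By Cauchy–Schwarz, the expected number of effective pulls is $O(\sqrt{nD})$.

The variables $f(Z_t)-f(W_t)-\bar f_{A_t}$ are martingale differences with bounded conditional variance, and they vanish when $A_t=0$. Thus $\mathbb E\|\mathbf z-\mathbf w-\mathbf h\|_2^2=O(n^{-1/2})$, and
$$
\|\mathbf z-\mathbf w-\mathbf h\|_2\leqslant n^{-1/8} \tag{7}
$$
except with negligible probability.

Fix a unit vector $\omega\in\mathbb R^J$. By the Berry–Esseen theorem, the distribution functions of $\sqrt{2\log k}\,\omega\cdot\mathbf w$ and $\sqrt{2\log k}\,\omega\cdot\mathbf v$ differ negligibly from the standard normal one.

Let $\mathcal G$ be generated by all the $V_t$ and Alice's private randomness. Both $\mathbf h$ and $\mathbf v$ are $\mathcal G$-measurable. For fixed $\zeta\geqslant0$ and $\epsilon>0$, and for large $k$, we claim that
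$$
\mathbb P\big(|\omega\cdot(\mathbf w-\rho\mathbf v)-\sigma\zeta|<\epsilon\ \big|\ \mathcal G\big)\geqslant\tfrac12k^{-\zeta^2} \tag{8}
$$
outside an event of negligible probability. If $\sigma=0$, the left side is one.

If $\sigma>0$, then, given $\mathcal G$, the variable $\sqrt{2\log k}\,\omega\cdot(\mathbf w-\rho\mathbf v)$ is a sum of independent centered terms, since $\mathbb E[f(W_t)|V_t]=\rho f(V_t)$. Its conditional variance has mean $\sigma^2$ and variance $O(1/n)$. The sum of the conditional third absolute moments has mean $O(n^{-1/2})$. By the Chebyshev, Markov and Berry–Esseen inequalities, its conditional distribution function is within $O(n^{-1/4})$ of that of $\mathcal N(0,\sigma^2)$, except with probability $O(n^{-1/4})$. The Gaussian probability of the event in (8) tends to one if $\zeta=0$. Otherwise it is $k^{-(|\zeta-\epsilon/\sigma|^+)^2+o(1)}$. This proves (8).

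*Step 2: threshold crossings.* Let the unit vector $\omega$ have nonnegative entries. Let $z>0$ and $b\geqslant0$ satisfy $3\kappa:=z^2+2b-1>0$. We claim that the event
$$
B=\{\omega\cdot\mathbf w<z\leqslant\omega\cdot(\mathbf w+\mathbf h)\}
$$
satisfies
$$
k^{-b}\,\mathbb P(B)=O\big(D/\log k+k^{-1-\kappa}\big). \tag{9}
$$
Consider Willie's test $\omega\cdot\mathbf z\geqslant z-n^{-1/8}$. Let $P_1$ and $P_0$ be its probabilities when Alice is active and idle. Up to negligible terms, $P_0=\mathbb P(\omega\cdot\mathbf w\geqslant z)$, so $P_0=O(k^{-z^2})$. Since $\omega\cdot\mathbf h\geqslant0$, (7) gives $P_1-P_0\geqslant\mathbb P(B)$ up to a negligible term.

For $\beta>0$, the Donsker–Varadhan inequality gives $\beta P_1\leqslant D+P_0(e^\beta-1)$. Hence
$$
P_1-P_0\leqslant D/\beta+P_0\beta e^\beta .
$$
Taking $\beta=\kappa k^{-b}\log k$, for which $e^\beta\leqslant k^\kappa$, proves (9).

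*Step 3: localization.* The events $|\mathbf v_j|\geqslant2$ and $|\mathbf w_j|\geqslant2$ have probability $O(k^{-4})$. The event $\{|\mathbf w_j|<2,\ \mathbf h_j>5\}$ is rare, by (9) with $z=2$, $b=0$ and $\omega$ the $j$th coordinate vector. By compactness, it now suffices to find a rare neighborhood of each point
$$
(h,v)\in[0,5]^J\times[-2,2]^J\quad\text{with}\quad\textstyle\sum_jh_j\geqslant c'\sqrt J .
$$
By Lemma 9, some $j$ with $h_j>0$ violates one of the two conditions of that lemma. Let $U$ be the event that $(\mathbf h,\mathbf v)$ is within $\epsilon$ of $(h,v)$ in every coordinate. Let $E$ be the corresponding event for the first $j$ stages only.

The variables $\mathbf v_i$ with $i>j$ are independent of each other and of $E$. Each is within $\epsilon$ of $v_i$ with probability $O(k^{-(||v_i|-\epsilon|^+)^2})$. Consequently, if $x'=x$ or $x<x'<x_j$, then for small enough $\epsilon$,
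$$
\mathbb P(U)=O\big(k^{x-x'}\,\mathbb P(E)\big). \tag{10}
$$

*Case 1: $x_j>\frac12$.* Choose $x'\in(\frac12,x_j)$ and $\epsilon<h_j/2$. By (6) and Markov's inequality, $\mathbb P(E)=O(\sqrt{D/\log k})$. Since $k^{-x'}\sqrt{D/\log k}\leqslant D/\log k+k^{-2x'}$, the event $U$ is rare.

*Case 2: $x_j\leqslant\frac12$ and $r:=\sum_{i\leqslant j}y_i^2>G(x_j)$.* By continuity, we can choose $x'$ as in (10) with $r>G(x')$. Take $\zeta$ from Lemma 5(a) at $x'$, and set
$$
b=x'-\zeta^2,\qquad z_1=\sqrt r+\sigma\zeta,\qquad\omega=(y_1,\dots,y_j,0,\dots,0)/\sqrt r .
$$
Then $b\geqslant0$, $z_1^2+2b>1$, $\omega\cdot(h+\rho v)=\sqrt r$ and $\omega\cdot h>0$. Choose $z>0$ with $z_1-\omega\cdot h<z<z_1$ and $z^2+2b>1$.

On the intersection of $E$ with the event in (8),
$$
\omega\cdot(\mathbf w+\mathbf h)=z_1+O(\epsilon),\qquad\omega\cdot\mathbf w=z_1-\omega\cdot h+O(\epsilon).
$$
For small $\epsilon$, this intersection lies in $B$. Since $E\in\mathcal G$, (8) gives $\mathbb P(E)\leqslant2k^{\zeta^2}\mathbb P(B)$ up to a negligible term. By (9) and (10), $U$ is rare. ∎

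We now prove Theorem 3. Fix $c>C_\rho$ and integers $R\geqslant4$ and $b\in[R;R^2]$, and put $n_k=bR^k$. Apply Lemma 8 with $x=0$ to each block $(n_{k-1},n_k]$, treating the earlier history as private randomness. By (D1), the block divergences sum to at most η. By the Borel–Cantelli lemma, almost surely $H_{n_k}-H_{n_{k-1}}\leqslant c\sqrt{2n_k\log k}$ for all large $k$. Summing gives
$$
H_{n_k}\leqslant\frac{c\sqrt{2n_k\log k}}{1-R^{-1/2}}+O(1).
$$
Every large $n$ satisfies $n\leqslant bR^k\leqslant(1+1/R)n$ for some such $b$ and $k$, and $H_n$ is nondecreasing. Letting $R\to\infty$ and $c\downarrow C_\rho$, we obtain
$$
\limsup_{n\to\infty}\frac{H_n}{\sqrt{2n\log\log n}}\leqslant C_\rho\quad\text{almost surely}.
$$
By Lemma 7 and the Borel–Cantelli lemma, almost surely $(1-\epsilon)\ell<\xi^*H_{\tau_\ell}$ for all large $\ell$ with $\tau_\ell<\infty$. It follows that $\tau_\ell\to\infty$ and $\Gamma\leqslant C_\rho\xi^*/(1-\epsilon)$. Letting $\epsilon\to0$ finishes the proof. ∎

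*Remark.* The bound $\Gamma\leqslant(1+1/\sqrt2)\xi^*$ holds for every joint law of the i.i.d. pairs $(V_t,W_t)$ with standard normal marginals. Indeed, Lemma 7 does not involve the joint law, and the proof of Lemma 8 applies with $\rho=1$ and $\mathbf v:=\mathbf w$, because the event in (8) is then certain. We have not determined the exact constant for other couplings, such as jointly Gaussian noises with intermediate correlation.

## VI. Proof of Theorem 4

In both directions we take $k=M$ large and then let $\ell\to\infty$. The block length $n$ below therefore eventually exceeds $2^M$.

### A. Upper Bound

Fix $c>C_\rho(x)$ and $\epsilon\in(0,1)$. Let $n$ be the largest integer with $c\sqrt{2n\log M}\leqslant(1-\epsilon)\ell/\xi^*$. Lemmas 7 and 8 apply to each bandit, with the noises of the other bandits treated as private randomness. By (D1), the expected number of bandits that stop by time $n$ is at most
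$$
Me^{-\Omega(\ell)}+O\big(M^x(\eta/\log M+M^{-\kappa})\big).
$$
For large $M$ and then large $\ell$, Markov's inequality gives $\mathbb P(\tau\leqslant n)\leqslant\epsilon$. Hence $\mathbb E[\tau]\geqslant(1-\epsilon)n$, and $\gamma^*_M(x)\leqslant(1-\epsilon)^{-3/2}c\,\xi^*\sqrt{2\log M}$.

### B. Lower Bound

Fix $0<c<C_\rho(x)$. Let $n$ be the smallest integer with $c\sqrt{2n\log M}\geqslant(1+\epsilon)\ell/\xi^*$. Run Algorithm 1 with input $\bar P^*$ independently in every bandit. At each time $t>n$, in every bandit, pull a uniformly random effective arm with probability $n^{1/4}t^{-3/4}/M$. Check (4) in each bandit at all times $t\geqslant n$.

Section IV-A gives (1). For every tuple of bandits, (D2) bounds the total divergence by $M^{-\kappa}+2\|s_{\bar U}\|^2/M$, whether or not Alice halts after deciding. This is less than η for large $M$.

The number of successful bursts is binomial with mean at least $M^{x+\kappa}$. For large $M$, it is below $\lceil M^x\rceil$ with probability at most $e^{-M^\kappa/8}$. In a successful bandit every arm has $\Omega(\ell)$ pulls, and
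$$
I(T(n),\hat\nu(n))\geqslant(1+\epsilon)\,\ell\,\xi(\bar P^*,\hat\nu(n))/\xi^* .
$$
By the strong law of large numbers, the probability that some successful bandit fails (4) at time $n$ tends to zero. Thus $\limsup_\ell\mathbb P(\tau>n)\leqslant e^{-M^\kappa/8}$.

For $t\geqslant M^5n$, each arm receives $\Omega((nt)^{1/4}/M)$ pulls in expectation during $(n,t]$. Suppose that every arm gets at least half this expectation, and that each average of at least that many of its first rewards is within a quarter of the smallest gap of its mean. The left side of (4) is then $\Omega((nt)^{1/4}/M)$. Since $(nt)^{1/4}/M\geqslant M^{1/4}\sqrt n$, (4) holds when $M$ and then $\ell$ are large. Chernoff bounds therefore give
$$
\mathbb P(\tau>t)\leqslant M\exp\big(-\Omega((nt)^{1/4}/M)\big).
$$
The sum of these bounds over $t\geqslant M^5n$ tends to zero as $\ell\to\infty$. Consequently,
$$
\limsup_{\ell\to\infty}\mathbb E[\tau]/n\leqslant1+M^5e^{-M^\kappa/8}.
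$$
In both bounds, let $M\to\infty$, and then $\epsilon\to0$ and $c\to C_\rho(x)$. ∎

## Appendix A: Proof of Lemma 5 and of (2)

If $x\leqslant\sigma^2/4$, take $\zeta=\sqrt x$. For $x>0$, also take $\theta$ with $\theta/(1+\theta)=\sqrt x/\sigma$. Both sides of (a) equal one, and $\theta G(x)/(1+\theta\rho^2)=\sqrt x/\sigma-x$, which gives (b).

If $x>\sigma^2/4$, take $\zeta^2=\sigma^2(\frac12-x)/(1+\rho^2)\leqslant x$ and $\theta=1$. Both sides of (a) equal $2(1-2x)/(1+\rho^2)$, and both sides of (b) equal $\frac12$.

Since $\int_0^{1/2}g^2=1$, we have $C_\rho^2=1+\rho^2/2+2\rho\int_0^{1/2}g$. The interval $[\sigma^2/4,\frac12]$ contributes $(1+\rho^2)^{3/2}/4$ to the last integral. For $\sigma>0$, the substitution $\sigma\sqrt s=(1-\cos\varphi)/2$ gives
$$
\int_0^{\sigma^2/4}g(s)\,ds=\frac1{2\sigma}\int_0^{\arccos(\rho^2)}\sin^2\varphi\,d\varphi=\frac{\arccos(\rho^2)}{4\sigma}-\frac{\rho^2\sqrt{1+\rho^2}}4 .
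$$
Adding the two contributions proves (2). For $\rho=1$, we have $g\equiv\sqrt2$ and $C_1=1+1/\sqrt2$. ∎

## Appendix B: Proof of Lemma 6

Since $s_{\bar P}\geqslant-1$ and $\|s_{\bar P}\|$ is bounded away from zero, $f$ is bounded below uniformly in $\bar P$. Its moments under $q_0$ are also uniformly bounded. All estimates below are therefore uniform in $\bar P$ and in $n\geqslant2^k$.

*Success probability.* Draw the actions of all $J$ stages in advance. The stages are then independent. By the Berry–Esseen theorem, stage $j$ passes with probability $k^{-u_j^2+o(1)}$. The burst thus starts and passes every stage with probability $k^{x_J-1+o(1)}$.

The number of scheduled pulls of arm $a$ has mean
$$
\bar P(a)\sum_jd_j\alpha_j=(1+o(1))\,h\,\bar P(a)\sqrt{2n\log k}\,/\|s_{\bar P}\|,
$$
and its variance is at most its mean. Since $h>c$ and $\bar P(a)\geqslant1/k$, it falls below the required value with negligible probability. Since $x_J>x$, the success bound follows for small $\kappa$.

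*Divergence.* All densities below are relative to Willie's idle law, and $\mathbb E_0$ denotes expectation under that law. Given that stage $j$ is played, let $L_j$ be the density of his observations in it. Let $L_j^+$ be their density jointly with the event that the stage passes. Put $\Lambda_j=L_1^+\cdots L_{j-1}^+L_j$. Decomposing according to the last stage played shows that the density $L$ of the whole block satisfies
$$
1-p\leqslant L\leqslant1+p\sum_j\Lambda_j .
$$
The quantity $L\log L-L+1$ is at most $(L-1)^2$ for $L\leqslant1$, and at most $(L-1)\log L$ for $L\geqslant1$. Also, $\log(1+r)\leqslant r^\theta/\theta$ for $r\geqslant0$ and $\theta\in(0,1]$. Hence, for any $\theta_1,\dots,\theta_J\in(0,1]$,
$$
D(P_{Z^n}\|q_0^{\otimes n})\leqslant p^2+\sum_j\theta_j^{-1}\,\mathbb E_0\big[(Jp\Lambda_j)^{1+\theta_j}\big]. \tag{11}
$$

Fix a stage $i$, a number $\theta\in(0,1]$ and a number $\beta\geqslant0$. Let $\varepsilon=\sqrt{2\log k/d_i}$. The indicator that the stage passes is at most $k^{-2\beta u_i}\prod_t\exp(-\beta\varepsilon f(X_t)1(A_t=0))$. Therefore $L_i^+\leqslant k^{-2\beta u_i}\prod_t\phi(z_t)$, where
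$$
\phi(z)=(1-\alpha_i)\Big(\rho e^{-\beta\varepsilon f(z)}+(1-\rho)\,\mathbb E_0e^{-\beta\varepsilon f}\Big)+\alpha_i\big(1+s_{\bar P}(z)\big).
$$
Since $f$ is bounded below and $\alpha_is_{\bar P}=h_i\varepsilon f$, Taylor expansion gives
$$
\phi-1=\varepsilon(h_i-\rho\beta)f+O\big(\varepsilon^2(1+f^2)\big),\qquad\mathbb E_0\phi=1+\tfrac12\beta^2\varepsilon^2+O(\varepsilon^3).
$$
For $r\geqslant-1$, the second-order expansion of $(1+r)^{1+\theta}$ at zero has error $O(|r|^3)$. It follows that
$$
\mathbb E_0\phi^{1+\theta}=1+\tfrac12(1+\theta)\varepsilon^2\big(\beta^2+\theta(h_i-\rho\beta)^2\big)+O(\varepsilon^3).
$$
Raise this to the power $d_i$, noting that $d_i\varepsilon^2/2=\log k$ and $d_i\varepsilon^3\to0$. For $\beta=0$, the product $\prod_t\phi(z_t)$ equals $L_i$. The choices $\beta=0$ and $\beta=u_i+\theta\rho y_i/(1+\theta\rho^2)$ give, respectively,
$$
\mathbb E_0L_i^{1+\theta}=O\big(k^{(1+\theta)\theta h_i^2}\big),\qquad
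\mathbb E_0(L_i^+)^{1+\theta}=O\Big(k^{(1+\theta)\left(-u_i^2+\frac{\theta y_i^2}{1+\theta\rho^2}\right)}\Big).
$$
The factors of $\Lambda_j$ are independent under the idle law, and the sums of $u_i^2$ and $y_i^2$ telescope. Hence $\mathbb E_0(p\Lambda_j)^{1+\theta}=O(k^{-e_j})$, where
$$
e_j=(1+\theta)\Big(1-x_{j-1}-\frac{\theta G(x_{j-1})}{1+\theta\rho^2}\Big)+\theta(1+\theta)\Big(\frac{G(x_0)}{1+\theta\rho^2}-h_j^2\Big).
$$
Choose $\theta=\theta_j$ from Lemma 5(b) at $x_{j-1}$. The first term then equals one, and the second is positive by (3). Finally, $p^2=k^{-2+2x_0}$ with $x_0<\frac12$. Every term in (11) is thus $O(k^{-1-2\kappa})$ for some $\kappa>0$. ∎

## Appendix C: Proof of Lemma 9

Fix $\epsilon>0$ and extend $g$ as a constant beyond $\frac12$. From the indices with $h_j>0$, remove the first one and all those with $v_j^2>\epsilon$. Call the remaining set $S$. Since $x_j\leqslant\frac12$ at the first index, at most $1+1/\epsilon$ indices are removed.

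For $j\in S$, let $g_j=g(x_j+\epsilon)$. Then
$$
h_j^2\leqslant(y_j+\rho|v_j|)^2\leqslant(1+\rho/g_j)\,y_j^2+(\rho^2+\rho g_j)\,v_j^2 .
$$
The intervals $[x_j,x_j+v_j^2]$, $j\in S$, have disjoint interiors and lie in $[x,\frac12]$. On each of them $g\geqslant g_j$. The terms in $v_j^2$ therefore sum to at most $\int_x^{1/2}(\rho^2+\rho g)$.

Consider the measure that places mass $y_j^2$ at $x_j$ for each $j\in S$. For $s\in[x,\frac12]$, it gives $[s,\frac12]$ mass at most $G(s)=\int_s^{1/2}g^2$. This follows from the hypothesis at the largest $j\in S$ with $x_j\geqslant s$. Since $1+\rho/g(s+\epsilon)$ is positive and nondecreasing in $s$, we obtain
$$
\sum_{j\in S}h_j^2\leqslant\int_x^{1/2}\Big(1+\frac{\rho}{g(s+\epsilon)}\Big)g(s)^2\,ds+\int_x^{1/2}\big(\rho^2+\rho g(s)\big)\,ds .
$$
By dominated convergence, the right side tends to $C_\rho(x)^2$ as $\epsilon\to0$. Fix $\epsilon$ so that it is at most $c_1^2$ for some $0<c_1<c'$. By Cauchy–Schwarz, $\sum_jh_j\leqslant c_1\sqrt J+5(1+1/\epsilon)$, which is less than $c'\sqrt J$ for large $J$. ∎
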